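\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bj}{\boldsymbol{j}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bo}{\boldsymbol{\omega}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{Existence Threshold and Unbounded Local Optimality Gap for Free-Time
Orbital Transfers with Prescribed Final Longitude}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

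\begin{abstract}
Second-order conditions can certify that a free-time orbital transfer with
prescribed final true longitude is locally fuel-optimal. They do not say whether
a global optimum exists, or how much better it can be. Both questions are studied
here for the spatial Kepler problem with bounded thrust and variable mass, with no
bound on time or distance. The end orbits are ellipses whose inclinations sum to
less than $270^\circ$, and $C$ is the cost of the bi-parabolic transfer between
them. For every thrust bound and every final longitude, the infimum of the cost is
shown to be at most $C$, and to be attained if and only if some admissible transfer
costs at most $C$. Hence there is a critical thrust below which the problem is
feasible but has no solution. For raising a circular orbit within its plane by a
factor less than $3+2\sqrt2$, this thrust is found asymptotically as the number of
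revolutions grows. Finally, using high thrust and highly eccentric orbits, strict
strong-local optima with regular switchings are constructed that burn arbitrarily
many times more fuel than a planar transfer with the same endpoints and the same
total polar angle.
\end{abstract}

\section*{Nomenclature}
\noindent\begin{tabular}{@{}lcl@{}}
$\ba$; $a_r,a_t,a_n$ &=& thrust acceleration; its radial, transverse and normal components\\
$c$, $V$ &=& characteristic velocity, and the infimum of its final value\\
$E$, $h$, $e$, $i$ &=& energy, angular momentum, eccentricity and inclination\\
$K$ &=& positive constant that may change from line to line\\
$l$, $L$ &=& true longitude and its prescribed increment\\
$\bn$ &=& unit normal of the orbital plane\\
$\bp=(\bp_r,\bp_v,p_c)$, $S$ &=& costate and switching function\\
$\bx=(\br,\bv)$, $r$ &=& position and velocity, and the radius $\|\br\|$\\
$\beta$, $\eps$ &=& inverse exhaust velocity, and maximum thrust over initial mass\\
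$\theta$, $\Theta$ &=& angle swept by $\br$, and its final value\\
$\Phi$, $C$ &=& escape cost and bi-parabolic cost\\
subscripts $0$, $f$ &=& initial and final values
\end{tabular}

\section{Introduction}

Fuel-optimal orbital transfers are usually computed from the Pontryagin Maximum
Principle (PMP) \cite{Pontryagin} and then tested for local optimality. Building on
\cite{Noble,CCC}, Chen \cite{Chen} gave second-order conditions for multi-burn
transfers with free final time. Agrachev and Motta \cite{AM} have since obtained
necessary and sufficient conjugate-point conditions for general piecewise regular
extremals. These tests conclude that a trajectory is a strict strong-local optimum.
To learn how far that conclusion can be improved, one must know whether a global
optimum exists and how far a local optimum can be from it.

Existence is known when the transfer time is bounded \cite{Oberle} or fixed
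\cite{GH06}. When it is free, the computations of Oberle and Taubert \cite{Oberle}
indicate that further burns keep lowering the cost. A common remedy, used in the
examples of \cite{Chen}, is to prescribe the final true longitude; see also
\cite{HMG,GH07}, and \cite{Petukhov} for a related angular variable. The existence
theorem invoked in \cite{Chen} is the fixed-time one, and we know of none for the
free-time formulation. Numerical work suggests that the least usable longitude is
inversely proportional to the thrust \cite{HMG,GH07}, and domains of existence have
been computed in \cite{Ivanyukhin}. Multiple extremals are also familiar from
computation \cite{Oberle,TJ}.

This paper proves three results for elliptic end orbits whose inclinations sum to
less than $270^\circ$, with time and distance unrestricted. First, the bi-parabolic
cost $C$ is the exact threshold for existence, at every finite thrust and every final
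longitude (Theorem~\ref{th:exist}). Second, solutions cease to exist below a critical
thrust. We bound it from below in general and find its asymptotic value for coplanar
circular orbit raising with radius ratio below $3+2\sqrt2$ (Theorem~\ref{th:crit}).
Third, high-thrust examples on very eccentric orbits show that strict strong-local
optimality implies no universal bound on the ratio of the fuel used to the fuel
needed (Theorem~\ref{th:gap}). The first result uses the fact that the true
longitude can be made to decrease on retrograde orbits. The comparison in the third
is between two planar prograde transfers.

Several ingredients are classical. Escape by a perigee impulse and transfer through
infinity belong to the impulsive theory \cite{Lawden,Marec}, as does the splitting of
an impulse over several revolutions. Replacing an impulse by a short burn was
analyzed by Robbins \cite{Robbins66}. We also use variants of displaced circular
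orbits \cite{McInnes} and of the quasi-circular spiral \cite{Edelbaum}.

Section~\ref{se:problem} states the problem. Existence is treated in
Sect.~\ref{se:exist}, the critical thrust in Sect.~\ref{se:crit}, and local optima in
Sect.~\ref{se:gap}. Section~\ref{se:num} evaluates the bounds on the data of
\cite{Chen}.

\section{Optimal control problem}\label{se:problem}

\subsection{Dynamics}

Choose units in which the gravitational parameter is $1$, and put
$\bg(\br)=-\br/r^3$. The thrust $\boldsymbol u$ and mass $m$ satisfy
$\|\boldsymbol u\|\le u_{max}$ and $\dot m=-\beta\|\boldsymbol u\|$, where $\beta>0$.
Set $\ba=\boldsymbol u/m$, $\eps=u_{max}/m_0$ and $m=m_0\ee^{-\beta c}$. Then
\begin{equation}\label{eq:dyn}
\dot\br=\bv,\qquad \dot\bv=\bg(\br)+\ba,\qquad
\dot c=\|\ba\|\le\eps\ee^{\beta c},\qquad c(0)=0 .
\end{equation}
Write $\br\times\bv=h\bn$ and $E=\|\bv\|^2/2-1/r$. The true longitude $l$ is a smooth
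circle-valued function on
\[
\mathcal X=\{(\br,\bv)\mid h>0,\ i<\pi\}.
\]
A \emph{transfer} is a solution of Eq.~\eqref{eq:dyn} in $\mathcal X$ on a finite
interval $[0,t_f]$, with $\ba$ measurable. Along a transfer, $l$ is followed
continuously as a real number. The standard variational equations
\cite{Battin,Walker} give
\begin{gather}
\ddot r=\frac{h^2}{r^3}-\frac1{r^2}+a_r,\qquad \dot h=ra_t,\qquad
\dot\theta=\frac h{r^2},\qquad \|\dot\bn\|=\frac rh|a_n|,\label{eq:red}\\
|\dot l-\dot\theta|\le\tan(i/2)\,\|\dot\bn\| .\label{eq:long}
\end{gather}
We take $\theta(0)=0$ and put $\Theta=\theta(t_f)$. A transfer is \emph{planar} if
$i\equiv0$; then $l$ is the polar angle. A state in $\mathcal X$ is \emph{elliptic}
if $e<1$.

\subsection{Fuel-optimal problem}

\begin{definition}[Fuel-optimal problem (FOP)]
Let $\bx_0,\bx_f\in\mathcal X$, and let $L\in\mathbb R$ be congruent modulo $2\pi$ to
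$l(\bx_f)-l(\bx_0)$. A transfer is admissible if it joins $\bx_0$ to $\bx_f$ and
$l(t_f)-l(0)=L$. The FOP is to minimize the cost $c(t_f)$ over admissible transfers,
with $t_f$ free. The infimum is denoted by $V$.
\end{definition}

\noindent The fuel used, $m_0(1-\ee^{-\beta c(t_f)})$, increases with the cost. No
dry-mass bound is imposed. The following assumption holds throughout; its second
part is automatic for prograde orbits.

\begin{assumption}\label{as}
The states $\bx_0$ and $\bx_f$ lie on different elliptic orbits, and
$i_0+i_f<3\pi/2$.
\end{assumption}

\begin{definition}
An admissible transfer is a strict strong-local optimum if every other admissible
transfer whose final time is close enough, and whose state $\bx(\cdot)$ is uniformly
close enough, has a larger cost. Each trajectory is extended here by its final value.
\end{definition}

The tangential perigee impulse that makes an ellipse parabolic has size
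\begin{equation}\label{eq:Phi}
\Phi=\frac{f(e)}h,\qquad f(e)=\sqrt{2(1+e)}-(1+e).
\end{equation}
The \emph{bi-parabolic cost} is $C=\Phi_0+\Phi_f$.

\subsection{Necessary conditions}\label{se:pmp}

A \emph{relaxed transfer} may waste fuel. It has $\ba=\eps\ee^{\beta c}\rho\bo$ and
$\dot c=\eps\ee^{\beta c}\rho$, where $\rho\in[0,1]$ and $\|\bo\|\le1$. The velocity
sets are now compact and convex, so Filippov's theorem applies \cite{Cesari}: a
sequence of relaxed transfers with bounded durations, along which $(\bx,c)$ stays in
a compact set, has a subsequence converging uniformly to a relaxed transfer.

Suppose that a relaxed transfer locally minimizes $I=c(t_f)+\varphi(\bx(t_f))$, where
$\varphi$ is smooth, $t_f$ is free and $\bx(t_f)$ lies on a submanifold. The PMP gives
a costate $\bp\ne0$ for the Hamiltonian
\[
\bp_r\cdot\bv+\bp_v\cdot\bg+\eps\ee^{\beta c}\rho\,(\bp_v\cdot\bo+p_c).
\]
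The control maximizes it, the maximum $H$ vanishes, and $\bp(t_f)+p^0dI$ is normal to
the terminal constraint for some $p^0\ge0$. In particular $p_c(t_f)=-p^0$. With
$S=\ee^{\beta c}(\|\bp_v\|+p_c)$, we have $\rho=1$ where $S>0$, $\rho=0$ where $S<0$,
and
\begin{equation}\label{eq:adj}
\dot\bp_v=-\bp_r,\qquad \ddot\bp_v=D\bg(\br)\bp_v,\qquad
\dot p_c=-\beta\eps\rho S,\qquad \dot S=\ee^{\beta c}\frac d{dt}\|\bp_v\| .
\end{equation}
A switching is \emph{regular} if $\dot S\neq0$ there.

\emph{Such a minimizer wastes no fuel.} If $(\bp_r,\bp_v)\ne0$, the zeros of $\bp_v$
are isolated, and $\rho\bo=\rho\bp_v/\|\bp_v\|$ almost everywhere. Otherwise $p_c<0$
throughout and $\rho=0$. In both cases $\dot c=\|\ba\|$.

\begin{remark}
We work with the conclusion of the tests in \cite{Chen}, because their hypotheses
need a correction. In the notation used there, multiplying
$(\bp_r,\bp_v,p_m+1/(\beta u_{max}))$ by a positive constant preserves both $H=0$ and
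the trajectory. So $\partial\bx/\partial\boldsymbol q$ always has a kernel, and the
determinant in Condition~1 of \cite{Chen} vanishes identically. The definition of
conjugate times in \cite{AM} discounts such directions.
\end{remark}

\section{Existence of optimal transfers}\label{se:exist}

\subsection{Transfers of cost at most $C$}

We first show that a transfer pays jointly for approaching escape and for turning its
plane.

\begin{lemma}\label{le:cone}
On an elliptic arc of a relaxed transfer, $r/h\le1/(2\Phi)$ and, almost everywhere,
\begin{equation}\label{eq:cone}
\dot\Phi^2+4\Phi^2\|\dot\bn\|^2\le\|\ba\|^2 .
\end{equation}
Moreover, $|\dot\Phi|<\|\ba\|$ at almost every time at which $\ba\ne0$.
\end{lemma}

\begin{proof}
Put $k=\sqrt{2/(1+e)}\in(1,\sqrt2]$ and $b=1-k/2$. Then $f'=-b$ and
$f=(1+e)(k-1)=(1-e)/(k+1)$. Hence
\[
\frac rh\le\frac h{1-e}=\frac1{(k+1)\Phi}\le\frac1{2\Phi}.
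\]
For $e>0$, let $\nu$ and $\eta$ be the true and eccentric anomalies. Gauss's equation
$\dot e=h[a_r\sin\nu+a_t(\cos\nu+\cos\eta)]$ and $\dot h=ra_t$ give
\[
-\dot\Phi=b\,(a_r\sin\nu+a_t\cos\nu)+\Lambda a_t,\qquad
\Lambda=b\cos\eta+f\,\frac{1-e\cos\eta}{1-e^2}.
\]
The coefficient $\Lambda$ is affine in $\cos\eta$. It equals $k/2=1-b$ at perigee and
$\frac k2\frac{k-1}{k+1}$ at apogee. Thus $0<\Lambda\le1-b$ and
$\dot\Phi^2\le a_r^2+a_t^2$. Since $2\Phi\|\dot\bn\|\le|a_n|$, Eq.~\eqref{eq:cone}
follows.

The equality $|\dot\Phi|=\|\ba\|\ne0$ requires $\eta=0$ and $a_r=0$. At such times
$\dot r=0$ and $\ddot r=e/r^2>0$. They form a null set, because the derivative of an
absolutely continuous function vanishes almost everywhere on a level set.

For the same reason, the eccentricity vector has zero derivative at almost every time
at which $e=0$. This forces $a_r=a_t=0$, so $\dot\Phi=0$ and the assertions hold there
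too.
\end{proof}

\noindent Define
\[
i_*=\frac{i_0+i_f}2+\frac\pi4<\pi,\qquad B=\frac\pi2\tan\frac{i_*}2 .
\]

\begin{lemma}\label{le:apriori}
An admissible relaxed transfer with $c(t_f)\le C$ is elliptic throughout, and
\[
\int_0^{t_f}\|\dot\bn\|\,dt<\frac\pi2,\qquad i\le i_*,\qquad |\Theta-L|\le B,\qquad
2\Phi\ge C-c(t_f).
\]
\end{lemma}

\begin{proof}
Suppose that $e$ reaches $1$. Then $\Phi$ goes from $\Phi_0$ to $0$ before the first
such time, and from $0$ to $\Phi_f$ after the last. The strict inequality in
Lemma~\ref{le:cone} gives $c(t_f)>C$, a contradiction.

Let $\alpha(t)=\int_0^t\|\dot\bn\|$. The plane curve with polar coordinates
$(\Phi,2\alpha)$ avoids the origin and has length at most $C$, by
Eq.~\eqref{eq:cone}. If $\alpha(t_1)=\pi/2$, its length up to $t_1$ exceeds
$\Phi_0+\Phi(t_1)$, and its remaining length is at least $\Phi_f-\Phi(t_1)$. This is
impossible, so $\alpha(t_f)<\pi/2$.

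Averaging $i\le i_0+\alpha(t)$ and $i\le i_f+\alpha(t_f)-\alpha(t)$ gives $i\le i_*$.
Equation~\eqref{eq:long} then bounds $|\Theta-L|$. Finally,
$c(t_f)\ge(\Phi_0-\Phi(t))+(\Phi_f-\Phi(t))$ for every $t$.
\end{proof}

\begin{proposition}\label{pr:exist}
If some admissible transfer costs at most $C$, the FOP has a minimizer.
\end{proposition}

\begin{proof}
If $V=C$, the given transfer is a minimizer. Otherwise take a minimizing sequence of
the relaxed problem with costs at most $C-2\gamma$, where $\gamma>0$.
Lemma~\ref{le:apriori} gives $\Phi\ge\gamma$. By Lemma~\ref{le:cone},
$|\dot h|/h\le\|\ba\|/(2\gamma)$, so $h$ is bounded above and away from zero. Hence
$1-e\ge f(e)=\Phi h$ is bounded away from zero. Together with $i\le i_*$, this confines
the states to a compact subset of $\mathcal X$.

On that set $\dot\theta$ has a positive lower bound. Since $\Theta\le L+B$, the
durations are bounded. Filippov's theorem gives a relaxed minimizer, as uniform
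convergence preserves $L$. Nearby trajectories with the same endpoints have the same
longitude increment, so the PMP applies. By Sect.~\ref{se:pmp}, the minimizer is a
transfer.
\end{proof}

\subsection{An upper bound for every thrust and longitude}

A \emph{jump} is a change of velocity by a vector $\bj$ at a fixed position, such that
the segment between the two states lies in $\mathcal X$. Its cost is $\|\bj\|$, and
the longitude is followed along the segment. The jump is \emph{elliptic} if all
states of the segment are elliptic.

\begin{lemma}\label{le:jump}
Let $\delta>0$.
\begin{enumerate}
\item[(a)] Consider a trajectory made of finitely many coast arcs of positive
duration, separated by jumps. For all large $\eps$ there is a transfer with the same
endpoints and longitude increment, and with at most $1+\delta$ times its cost. It
differs from the trajectory only near the jumps, and is planar if the trajectory is.
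\item[(b)] For every $\eps>0$, the ends of an elliptic jump $\bj$ are joined by a
transfer with $\|\ba\|\le\eps$, cost at most $(1+\delta)\|\bj\|$, and longitude
increment at most $K(1+\|\bj\|/\eps)$.
\end{enumerate}
The threshold on $\eps$ in (a) and the constant in (b) are uniform over compact
families.
\end{lemma}

\begin{proof}
Let $\tilde\br(t)$ coast except for a jump $\bj$ at $t=0$. For small $d>0$, put
\[
\br(t)=\tilde\br(t)+\psi(t)\bj,\qquad \psi(t)=\frac{\max(d-|t|,0)^2}{4d}.
\]
Since $\dot\psi$ jumps by $-1$ at $0$, the new velocity is continuous. On $(-d,d)$ the
state stays within $O(d)$ of the segment, and
\[
\ba=\frac{\bj}{2d}+\bg(\tilde\br)-\bg(\br)=\frac{\bj}{2d}+O(d\|\bj\|).
\]
The cost is $\|\bj\|(1+O(d^2))$, which proves (a).

For (b), fix $d$ small and divide $\bj$ into $\lceil\|\bj\|/(\eps d)\rceil$ equal
parts. Coast for one revolution before each part and after the last. Smoothing each
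part as above gives $\|\ba\|\le\eps$.
\end{proof}

The next lemma removes any number of revolutions at a cost that does not grow with
that number.

\begin{lemma}\label{le:unwind}
There are an elliptic state $\bx_*$ and a constant $K$ with the following property.
For every integer $N$, a closed trajectory in $\mathcal X$ based at $\bx_*$ has
longitude increment $2\pi N$ and satisfies $\|\ba\|\le K$ and $\int\|\ba\|\,dt\le K$.
\end{lemma}

\begin{proof}
Fix a small $z_0>0$ and let $\bx_*=((1,0,z_0),(0,-1,0))$. Nonnegative $N$ are obtained
by coasting. For $N=-M<0$, put $T=2\pi M$. Fix a smooth function $\zeta$ with values in
$[0,1]$ that equals $1$ near $0$ and vanishes on $[\pi,\infty)$. On $[0,T]$, set
\[
\br(t)=(\cos t,-\sin t,z(t)),\qquad
z(t)=z_0\Big[\frac1M+\Big(1-\frac1M\Big)\big(\zeta(t)+\zeta(T-t)\big)\Big].
\]
Then $\|\ba\|=\|\ddot\br-\bg(\br)\|\le K(z+|\ddot z|)$. The supremum and the integral
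of the right side are bounded independently of $M$.

The state at time $t$ is obtained from $\boldsymbol y(t)=((1,0,z),(0,-1,\dot z))$ by a
rotation through $-t$ about the polar axis. That rotation adds $-t$ to $l$. The angular
momentum vector of $\boldsymbol y$ is $(z,-\dot z,-1)$, so the states of this form
with $z>0$ make up a convex subset of $\mathcal X$. The loop $\boldsymbol y$ therefore
contributes no longitude, and the total increment is $-T$.
\end{proof}

\begin{proposition}\label{pr:upper}
For every $\eps>0$ and every $L$, admissible transfers exist and $V\le C$.
\end{proposition}

\begin{proof}
Two circular orbits of radius $1$ with nearby normals are joined by an elliptic jump
on a common diameter. The normals with $i<\pi$ form a connected set, so any two such
circles in $\mathcal X$ are joined by finitely many coasts and elliptic jumps. The
state $\bx_*$ is an apsis, so tangential jumps join it to one of these circles. Fix in
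this way a route from the unit circle with normal $\bn_0$, through $\bx_*$, to the unit
circle with normal $\bn_f$.

Apply to this route, and to the loops of Lemma~\ref{le:unwind}, the scaling
\[
(t,\br,\bv,\ba)\mapsto(R^{3/2}t,\ R\br,\ R^{-1/2}\bv,\ R^{-2}\ba).
\]
It preserves longitudes and multiplies costs by $R^{-1/2}$. For large $R$ the loops
satisfy $\|\ba\|\le\eps$.

From the initial orbit, a perigee jump smaller than $\Phi_0$ raises the apogee to $R$.
A jump smaller than $R^{-1/2}$ then makes the orbit circular. Follow the scaled route,
and descend to the final orbit by the two corresponding jumps. By
Lemma~\ref{le:jump}(b), this gives a transfer from $\bx_0$ to $\bx_f$ through the
scaled $\bx_*$, with cost at most $(1+\delta)(C+KR^{-1/2})$. Its longitude increment
differs from $L$ by a multiple of $2\pi$. Inserting one loop removes the difference at
a cost of at most $KR^{-1/2}$. Let $\delta\to0$ and $R\to\infty$.
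\end{proof}

\noindent The two propositions together give the existence criterion.

\begin{theorem}\label{th:exist}
Under Assumption~\ref{as}, for every thrust bound and every $L$, the FOP is feasible
and $V\le C$. It has a minimizer if and only if some admissible transfer costs at most
$C$. If it has none, then $V=C$.
\end{theorem}

\begin{remark}
A single computed transfer of cost at most $C$ thus certifies existence, and a
transfer of greater cost is never globally optimal. A dry-mass bound
$m\ge m_c$ with $m_c<m_0\ee^{-\beta C}$ does not affect the theorem.
Proposition~\ref{pr:exist} also holds for the planar problem, with the same proof.
The proof of Proposition~\ref{pr:upper} needs distant retrograde arcs. It does not
apply if these are forbidden, or if $\Theta$ is prescribed in place of $L$.
\end{remark}

\section{The critical thrust}\label{se:crit}

Let $\eps_*(L)\in[0,\infty]$ be the infimum of those $\eps$ for which some admissible
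transfer costs at most $C$. By Theorem~\ref{th:exist}, a minimizer exists when
$\eps>\eps_*$. When $\eps<\eps_*$, the value is $C$ and is not attained.
Lemma~\ref{le:apriori} shows that $\eps_*=\infty$ if $L\le-B$ or if
$\bn_0\cdot\bn_f\le0$.

\subsection{An explicit lower bound}

On an elliptic arc, put $w=\sqrt{-2E}$ and $\dot\tau=w/r$. Then
$\dot w=-\bv\cdot\ba/w$ and $r^2\|\bv\|^2=2r-w^2r^2\le w^{-2}$. Hence
\begin{equation}\label{eq:w}
w^3|\dot w|\le\|\ba\|\,\dot\tau .
\end{equation}
To compare $\tau$ with $\theta$, define
\[
\chi=2\arctan\frac{\dot r}{h/r+w}\in(-\pi,\pi).
\]
This is the true anomaly minus the eccentric anomaly, so
$\dot\chi=\dot\theta-\dot\tau$ on coast arcs. Thrust adds $a_r$, $a_t$ and
$-\bv\cdot\ba/w$ to the derivatives of $\dot r$, $h/r$ and $w$. Put
$A=\dot r^2+(h/r+w)^2\ge\|\bv\|^2+w^2$. The contribution of thrust to $\dot\chi$ has
modulus at most
\[
\frac{2\|\ba\|}{\sqrt A}+\frac{2\|\bv\|^2\|\ba\|}{wA}\le\frac{4\|\ba\|}w .
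\]
The increments over any elliptic arc therefore satisfy
\begin{equation}\label{eq:tau}
\Delta\tau\le\Delta\theta+2\pi+4\int\frac{\|\ba\|}w\,dt .
\end{equation}

\begin{proposition}\label{pr:lower}
If the FOP has a minimizer, then
\begin{equation}\label{eq:lower}
|w_0^4-w_f^4|\le4\eps\,\ee^{\beta C}\Big(L+B+2\pi+\frac{4C}{\min(w_0,w_f)}\Big).
\end{equation}
\end{proposition}

\begin{proof}
The minimizer costs at most $C$. So it is elliptic, $\Theta\le L+B$, and
$\|\ba\|\le\eps\ee^{\beta C}$. Choose a subarc on which $w$ goes from $w_0$ to $w_f$
without falling below the smaller of the two. Integrate Eq.~\eqref{eq:w} there and use
Eq.~\eqref{eq:tau}.
\end{proof}

\subsection{Sharp asymptotics}

In the next theorem $\bx_0$, $\bx_f$ and $\beta$ are fixed, and $L$ varies in its
class modulo $2\pi$.

\begin{theorem}\label{th:crit}
Let Assumption~\ref{as} hold.
\begin{enumerate}
\item[(a)] There is $\kappa_0>0$ such that $\eps_*(L)\ge\kappa_0/(L+B)$ for all
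$L>-B$. If $\bx_0$ can be joined to $\bx_f$ by coasts and finitely many elliptic jumps
of total cost less than $C$, then also $\eps_*(L)=O(1/L)$ as $L\to\infty$.
\item[(b)] Suppose that the end orbits are circles with the same normal, and that
$1<r_f/r_0<3+2\sqrt2$. Then, as $L\to\infty$,
\[
\eps_*(L)=\frac\kappa L+O(L^{-2}),\qquad
\kappa=\int_{w_f}^{w_0}s^3\ee^{-\beta(w_0-s)}\,ds .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take a compact neighborhood of the initial orbit, in the space of elliptic orbits,
that omits the final orbit. There the angular momentum and eccentricity vectors change
at a rate of at most $K\|\ba\|\dot\theta$. A transfer of cost at most $C$ has
$\|\ba\|\le\eps\ee^{\beta C}$, so it sweeps an angle of at least $\kappa_0/\eps$ before
leaving the neighborhood. Now use $\Theta\le L+B$.

For the upper bound, Lemma~\ref{le:jump}(b) gives a transfer of cost less than $C$ and
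longitude increment at most $K(1+1/\eps)$. Extra coast revolutions give every larger
$L$.

(b) \emph{Lower bound.} Define
\[
G(w)=\int_{w_f}^w s^3\ee^{-\beta(w-s)}ds\quad(w_f\le w\le w_0),\qquad
G(w)=\kappa\quad(w>w_0).
\]
This function is bounded and Lipschitz, with $0\le G'\le w^3-\beta G$. Follow an
admissible transfer of cost at most $C$ until $w$ first equals $w_f$. By
Eq.~\eqref{eq:w} and the thrust bound,
\begin{equation}\label{eq:G}
-\frac d{dt}\big(\ee^{-\beta c}G(w)\big)
\le\eps\Big(\beta G+\frac{G'\dot\tau}{w^3}\Big)
\le\eps\dot\tau+\eps\beta G\Big(1-\frac{\dot\tau}{w^3}\Big).
\end{equation}
Put $\sigma=\br\cdot\bv$. Since $\dot\sigma=1/r-w^2+ra_r$, we have
$1-\dot\tau/w^3=(ra_r-\dot\sigma)/w^2$. Integration by parts gives
\[
\int G\Big(1-\frac{\dot\tau}{w^3}\Big)dt
=\int\frac{G\,ra_r}{w^2}\,dt-\Big[\frac{G\sigma}{w^2}\Big]
+\int\Big(\frac G{w^2}\Big)'\sigma\dot w\,dt .
\]
Here $w\ge w_f$, $r\le2/w^2$, $|\sigma|\le1/w$ and $|\sigma\dot w|\le2\|\ba\|/w$. As
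$\int\|\ba\|\le C$, all three terms are bounded independently of $\eps$ and $L$.
Integrating Eq.~\eqref{eq:G} and using Eq.~\eqref{eq:tau} yields
$\kappa\le\eps(L+K)$.

\emph{Upper bound.} Let $\eps$ be small, and let $s(t)$ decrease from $w_0$ to $w_f$
according to
\[
-\dot s=(1-\eps)\,\eps\,\ee^{\beta(w_0-s)} .
\]
In the common plane, take the spiral $r=s^{-2}$, $\dot\theta=s^3$. By
Eq.~\eqref{eq:red}, $a_t=-\dot s$ and $a_r=\ddot r=O(\eps^2)$. Thus
$\|\ba\|=-\dot s\,(1+O(\eps^2))$ and $c\ge w_0-s$, so the thrust bound holds. The
spiral sweeps the angle $\kappa/(\eps(1-\eps))$.

Its end states differ from circular states by radial jumps of size $O(\eps)$.
Lemma~\ref{le:jump}(b) realizes these in a bounded number of revolutions. After a final
coast, we obtain an admissible transfer whenever $L\ge\kappa/\eps+K$. Its cost is
$w_0-w_f+O(\eps)$. This is less than $C=(\sqrt2-1)(w_0+w_f)$, because
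$w_0/w_f<1+\sqrt2$. Hence $\eps_*\le\kappa/(L-K)$ for large $L$.
\end{proof}

\noindent In case (b), the value therefore falls from $C$ to at most $w_0-w_f+O(1/L)$
across a thrust interval of length $O(L^{-2})$.

\section{Local versus global optimality}\label{se:gap}

The local optima below are obtained by minimizing a rotation-invariant functional in a
restricted class. Their strictness follows from a uniqueness property of the
corresponding extremals.

\subsection{Extremals that do not branch}

For planar vectors, let $J$ be the rotation through $\pi/2$, and write
$\br\wedge\bv=J\br\cdot\bv$. By Eq.~\eqref{eq:adj}, and because $\ba$ is parallel to
$\bp_v$, the quantity $\br\wedge\bp_r+\bv\wedge\bp_v$ is constant along planar
extremals. The next proof uses the known fact that the control first appears in the
fourth derivative of $\|\bp_v\|^2$ \cite{Robbins65,CCC}.

\begin{lemma}\label{le:branch}
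Consider planar extremals with $(\bp_r,\bp_v)\ne0$, $H=0$ and
$\br\wedge\bp_r+\bv\wedge\bp_v=0$, whose osculating orbit is never circular. Each is
bang-bang with finitely many switchings, all regular. Two of them with the same final
$(\bx,c,\bp)$ coincide backward in time for as long as both are defined.
\end{lemma}

\begin{proof}
Let $S(t_0)=0$. At $t_0$, the covector $(\bp_r,\bp_v)$ annihilates both the Kepler
field and the rotation field. These fields are independent off circular orbits, and
their annihilator is spanned by $dE$ and $dh$. So
$(\bp_r,\bp_v)=\lambda\,dE+\gamma\,dh$ with $(\lambda,\gamma)\ne0$. If the state and
costate are continued from $t_0$ without thrust, then $\bp_v=\lambda\bv+\gamma J\br$
and
\[
P:=\|\bp_v\|^2=F(r):=\lambda^2(2E+2/r)+2\lambda\gamma h+\gamma^2r^2,\qquad F''>0 .
\]
By Eq.~\eqref{eq:adj}, the first three time derivatives of $P$ are functions of the
state and costate alone. The fourth is such a function plus
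\begin{equation}\label{eq:fourth}
2\bp_v\cdot D^2\bg(\bp_v,\ba)=\frac{2\|\ba\|}{\|\bp_v\|}
\Big(\frac{9(\br\cdot\bp_v)\|\bp_v\|^2}{r^5}-\frac{15(\br\cdot\bp_v)^3}{r^7}\Big).
\end{equation}

On the coast continuation, $\dot P=F'\dot r$ and $\ddot P=F''\dot r^2+F'\ddot r$.
Suppose that both vanish at $t_0$. Then $\dot r=0$. As the orbit is not circular,
$\ddot r\ne0$, so $F'=0$. The third derivative of $P$ is then zero, and the fourth is
$3F''\ddot r^2>0$. Also $\bp_v\ne0$, since otherwise $\ddot P=2\|\bp_r\|^2>0$, and
$\br\cdot\bp_v=0$. So the term \eqref{eq:fourth} tends to zero at $t_0$, whatever the
throttle.

In every case, $\dot P$ has a strict sign on each side of $t_0$, determined by the
state and costate at $t_0$. By Eq.~\eqref{eq:adj}, so does $S$, and $S$ changes sign
only if $\dot P(t_0)\neq0$. The zeros of $S$ are thus isolated and the switchings are
regular.

Just before any time, $\rho$ is therefore a constant determined by the current
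$(\bx,c,\bp)$. The resulting equations are smooth except at a zero of $\bp_v$ within a
burn. Near such a zero $t_1$, the thrust direction at time $t$ is, up to a known sign,
the normalized mean of $\bp_r$ between $t$ and $t_1$. Since $\bp_r(t_1)\ne0$, it is
Lipschitz in $\bp_r$ for the uniform norm. Gronwall's inequality gives backward
uniqueness there as well.
\end{proof}

\subsection{An unbounded gap}

\begin{theorem}\label{th:gap}
Fix $\beta>0$ and $M>1$.
\begin{enumerate}
\item[(a)] There are elliptic states $\bx_0,\bx_f$ with $i_0=i_f=0$, an increment $L$
and a thrust bound for which the spatial FOP has a strict strong-local optimum with
the following properties. It is planar and bang-bang, with finitely many switchings,
all regular. It uses more than $M$ times the fuel of another planar admissible
transfer.
\item[(b)] There are also data for which the FOP has a planar bang-bang strict
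strong-local optimum with regular switchings, but has no global minimizer.
\end{enumerate}
\end{theorem}

\begin{proof}
We choose, in this order, a small $r_1<1/10$, a number $\delta$ much smaller than
$r_1$, a small $q$, and a large $\eps$. The constants in $K$ and $O(\cdot)$ are
absolute. Terms $o(1)$ tend to zero with $q$ for fixed $r_1$ and $\delta$, uniformly in
$\eps$.

Let the initial orbit have perigee radius $q$ and apogee radius $3/4$. Then $h_0=o(1)$
and $E_0=-4/3+o(1)$. Let $\bx_0$ be its outbound state at radius $r_1$. Put
\[
I=c(t_f)-\big(h(t_f)-h_0\big)+\big(h(t_f)-\tfrac12\big)^2+\big(E(t_f)+r_1\big)^2 .
\]
Let $\mathcal K$ be the class of planar relaxed transfers from $\bx_0$ such that
\[
r\le1,\qquad r(t_f)=1,\qquad \Theta\le3\pi,\qquad I\le h_0 .
\]

\emph{Step 1: $\mathcal K$ is not empty.} Coast through apogee to perigee, and there
raise the energy to $-1/8-r_1$ by a tangential jump. The perigee speed is
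$(2+o(1))/h_0$, so the jump costs at most $(29/48+o(1))h_0$. Coast outward. Just before
$r=1$, raise $h$ to $1/2$ by a transverse jump. Its cost is arbitrarily close to the
gain in $h$, and the final energy is arbitrarily close to $-r_1+O(h_0^2)$. For large
$\eps$, Lemma~\ref{le:jump}(a) gives a member of $\mathcal K$ with $I<h_0$.

\emph{Step 2: $I$ has a minimizer in $\mathcal K$.} For a member of $\mathcal K$, we
have $\dot c\ge\|\ba\|\ge|\dot h|$ and $\int(\dot c-ra_t)\,dt\le h_0$. The total
decrease of $h$ is therefore at most $h_0/2$, and both squares in $I$ are at most
$h_0$. Thus
\begin{gather}
\tfrac12h_0\le h\le\tfrac12+o(1),\qquad h(t_f),\,c(t_f)=\tfrac12+o(1),\qquad
E(t_f)=-r_1+o(1),\label{eq:est1}\\
\int(1-r)\|\ba\|\,dt\le h_0,\qquad \int|a_r|\,dt=o(1).\label{eq:est2}
\end{gather}
The last estimate follows from $a_r^2\le2\|\ba\|(\dot c-ra_t)$ and the Cauchy--Schwarz
inequality.

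Let $E_+=\max(0,\sup E)$. Where $r\ge1/2$, the speed is at most $\sqrt{2E_+}+2$.
Elsewhere it is at most $\sqrt{2E_+}+4/h_0$, because $1/r\le\|\bv\|/h$, and the integral
of $\|\ba\|$ over those times is at most $2h_0$. So the total variation of $E$ is at
most $\sqrt{2E_+}+10$. It follows that
\begin{equation}\label{eq:est3}
|E|\le K,\qquad h\le r\|\bv\|\le K\sqrt r .
\end{equation}
For fixed $q$, the states lie in a compact set, and $\dot\theta\ge h_0/2$ bounds the
duration. Filippov's theorem gives a minimizer $\bar\bx$.

\emph{Step 3: the constraints $r\le1$ and $\Theta\le3\pi$ are inactive.} For any member
of $\mathcal K$, put $W=E-h^2/2$. Then
\begin{equation}\label{eq:W}
\dot W=\dot r\,a_r+\frac hr(1-r^2)a_t,\qquad
\dot r^2=2W+\frac2r-h^2\Big(\frac1{r^2}-1\Big).
\end{equation}
Call a maximal interval on which $r<r_1$ a \emph{dive} if $r$ falls below $\delta$ in
it. Outside dives $r\ge\delta$, so Eqs.~\eqref{eq:est2}--\eqref{eq:W} show that $W$ has
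total variation $o(1)$ there. But $W$ goes from $-4/3+o(1)$ to $-1/8-r_1+o(1)$. Hence
there is a dive.

The eccentricity vector $\be=-hJ\bv-\br/r$ satisfies
$\|\dot\be\|\le2r\|\bv\|\|\ba\|\le K\|\ba\|$. By Eq.~\eqref{eq:est2}, both $\be$ and
$h$ have total variation $o(1)$ over the times at which $r\le1-\delta$. During a dive,
Eq.~\eqref{eq:est3} then gives $h\le K\sqrt\delta$. So
$\be=-\br/r+O(\sqrt{\delta/r_1})$ at both ends of the dive. At its lowest point,
$\be=(1+2Er)\br/r=(1+O(\delta))\br/r$. The direction $\br/r$ thus goes nearly to its
antipode and back, and the dive sweeps more than $3\pi/2$. As $\Theta\le3\pi$, there is
exactly one dive.

Before the dive, $W=-4/3+o(1)$, and Eq.~\eqref{eq:W} gives $r\le3/4+o(1)$. Hence
$h=o(1)$ until the first time $t'$ at which $r=1-\delta$, and $t'$ comes after the dive.
After the dive, $W=-1/8-r_1+o(1)$. The term $h^2(r^{-2}-1)$ is then $o(1)$ until $t'$,
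and is $O(\delta)$ while $r\ge1-\delta$. By Eq.~\eqref{eq:W} and continuity,
$\dot r\ge1$ from the end of the dive until $t_f$. In particular, $r<1$ before $t_f$.

On $[0,t']$ the vector $\be$ is constant up to $o(1)$, and it equals $-\br/r+o(1)$ at
both ends. So $\theta(t')$ is within $o(1)$ of a multiple of $2\pi$, and
\[
\Theta=2\pi+O(\delta)+o(1)<3\pi .
\]
The orbit is never circular, since $e=1+o(1)$ before $t'$ and $\dot r\ge1$ afterward.

\emph{Step 4: strict local optimality.} By Step 3, every minimizer in $\mathcal K$
locally minimizes $I$ among planar relaxed transfers subject only to $r(t_f)=1$. It
therefore wastes no fuel and satisfies the PMP, with
$\bp(t_f)=-p^0dI+\lambda\,dr$. If $p^0=0$, then $0=H=\lambda\dot r(t_f)$ gives $\bp=0$.
So we may take $p^0=1$. The equation $H=0$ then determines $\lambda$, and $\bp(t_f)$ is
determined by the final $(\bx,c)$.

Moreover $\bp_v(t_f)=J\br(t_f)+o(1)\ne0$. Rotation invariance of $I$ and $r$ gives
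$\br\wedge\bp_r+\bv\wedge\bp_v=0$. Thus Lemma~\ref{le:branch} applies to every
minimizer, and $\bar\bx$ is bang-bang with regular switchings.

Let $\bx_f$ and $L$ be the final state and swept angle of $\bar\bx$. Let $\bx$ be a
spatial admissible transfer close to $\bar\bx$ and of no greater cost. The planar
relaxed transfer with the same $a_r$, $a_t$ and $\dot c$ has the same $r$, $\dot r$,
$h$ and $\theta$, by Eq.~\eqref{eq:red}. It belongs to $\mathcal K$ by Step 3, and it
minimizes $I$. As it wastes no fuel, $a_n=0$. So $\bx$ is itself a planar minimizer,
with the same final $(\bx,c,\bp)$ as $\bar\bx$. By Lemma~\ref{le:branch}, the two
coincide backward from the end. Both sweep the angle $L$, so their durations agree and
$\bx=\bar\bx$. Hence $\bar\bx$ is a strict strong-local optimum, with cost $1/2+o(1)$.

\emph{Step 5: a cheaper planar transfer.} Put $R=2/r_1$. Just after $t=0$, raise the
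apogee to $R$ by a tangential jump. This costs $O(\sqrt{r_1})$, because the speed is of
order $r_1^{-1/2}$ and the energy change is bounded. Since $h=o(1)$, the coast to apogee
sweeps an angle $o(1)$. Make the orbit circular there, coast through an angle
$\vartheta$, and lower the perigee radius to that of the final orbit. These two jumps
cost at most $2R^{-1/2}$. At perigee, adjust the energy to $E_f$ at cost $O(r_1)$, and
coast out to $r=1$.

The total angle is $o(1)+\vartheta+\pi+\nu_f$, where $\nu_f$ is the true anomaly of
$\bx_f$. By Eq.~\eqref{eq:est1}, $\cos\nu_f=-3/4+O(r_1)$, so $\nu_f<0.8\pi$. As
$L>1.9\pi$, a choice of $\vartheta$ bounded away from zero makes the total equal to
$L$. The trajectory then ends at $\bx_f$.

For fixed $r_1$, $\delta$ and $q$, the data $(h_f,E_f,L)$ lie in a compact set
independent of $\eps$. We may therefore choose $\eps$ from the outset so large that
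Lemma~\ref{le:jump}(a) applies to all these trajectories. This gives a planar admissible
transfer of cost $O(\sqrt{r_1})$. The fuel ratio tends to infinity as $r_1\to0$, which
proves (a).

\emph{Step 6: proof of (b).} Take the part of $\bar\bx$ after its last crossing of
$r=1/2$, with the mass at that crossing as initial mass. It is a strict strong-local
optimum for its own endpoints and longitude increment, which is $O(\delta)+o(1)$. Its
initial state is elliptic, with $E=-1/8-r_1+o(1)$ and $h=o(1)$. Since
$1-e^2=2|E|h^2$ and $f(e)\le(1-e)/2$, we have $\Phi\le|E|h$. So $C=O(r_1)$ for these
data.

Suppose that an admissible transfer costs at most $C$. Here
$B=\frac\pi2\tan\frac\pi8<0.7$, so Lemma~\ref{le:apriori} gives $\Theta<1$. Integrate
the equations for $(r,\dot r,h)$ backward from $\bx_f$, with $\theta$ as independent
variable. Over an angle $1$, the thrust-free solution has $1/9\le r\le1$, bounded
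$\dot r$, and $h=1/2+o(1)$. By Gronwall's inequality, the transfer stays within $O(C)$
of it. This contradicts $h=o(1)$ at the start. By Theorem~\ref{th:exist}, there is no
minimizer.
\end{proof}

\section{Numerical examples}\label{se:num}

We evaluate the explicit bounds for the transfer to geostationary orbit in
\cite{Chen}. The initial orbit has semilatus rectum $11{,}625$~km, $e_0=0.75$ and
$\tan(i_0/2)=0.0612$. The final radius is $42{,}165$~km. The other data are
$\mu=398{,}600.47$~km$^3$/s$^2$, $m_0=1500$~kg and $1/\beta=19.6$~km/s.
Equation~\eqref{eq:Phi} gives
\[
\Phi_0\approx0.7075\ \text{km/s},\qquad \Phi_f\approx1.2736\ \text{km/s},\qquad
C\approx1.9811\ \text{km/s}.
\]
The threshold fuel mass is $m_0(1-\ee^{-\beta C})\approx144.2$~kg.

Further, $B\approx0.708$, $w_0\approx3.873$~km/s and $w_f\approx3.075$~km/s. In
physical units the left side of Eq.~\eqref{eq:lower} is divided by $\mu$. A minimizer
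can therefore exist only if
\[
u_{max}\,(L+9.6)\ge115\ \text{N}.
\]
For the two final longitudes of \cite{Chen}, this yields the following.

\begin{center}
\begin{tabular}{cccc}
\hline\hline
Case & $L$ & No minimizer if & Thrust used in \cite{Chen}\\
\hline
A & $17\pi$ & $u_{max}\le1.8$ N & $10$ N\\
B & $37\pi$ & $u_{max}\le0.9$ N & $5$ N\\
\hline
\end{tabular}
\end{center}

\noindent In the ranges of the third column the problem is feasible, and the infimum
of the fuel used is the threshold mass. At the thrusts used in \cite{Chen}, existence
is certified by any admissible transfer whose total burn time is at most $78$~h in
case A, or $156$~h in case B.

\section{Conclusions}

Prescribing the final true longitude does not by itself give the free-time
fuel-optimal problem a solution. Under Assumption~\ref{as}, a solution exists exactly
when some admissible transfer costs no more than the bi-parabolic one. Below the
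critical thrust, the infimum is the bi-parabolic cost and is not attained. Whether it
is attained at the critical thrust itself is not decided here.

Strict strong-local optimality, even with regular switchings, implies neither the
existence of a global optimum nor a universal approximation factor. The examples use
high thrust and eccentricities close to one, and their local optimality was proved
directly, without a conjugate-point test. They leave open whether such a factor exists
when the eccentricity is bounded away from one.

\end{document}
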